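# Converting Knapsack Inequalities into All Facets of the Fixed-Charge and Single-Node Flow Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Souli showed how to turn knapsack inequalities into valid inequalities for the fixed-charge and single-node flow polytopes. We show that a suitable conversion yields every facet. For any bounded mixed 0-1 linear program with integer data, we construct in polynomial time one auxiliary knapsack polytope and one affine substitution. The substitution turns any linear description of the knapsack polytope into one of the mixed-integer hull, without projection. For a single-node flow polytope with $n$ arcs and data at most $U$, $O(n\log U)$ items suffice. The dependence on $U$ is unavoidable: some fixed-charge polytopes with very large capacities need $2^{\Omega(n)}$ items. This follows from a universality theorem for the fixed-charge polytope. We also determine the capacities for which rotated knapsack inequalities, in a slightly widened sense, describe that polytope for every integer right-hand side.

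**Keywords:** polyhedral combinatorics; knapsack polytope; mixed-integer linear programming

## 1 Introduction

Many general-purpose cutting planes come from relaxations with a single main constraint. The basic one is the *knapsack* polytope, the convex hull of the 0-1 solutions of one inequality with positive integer data. We call its variables *items*.

Two others involve continuous flows on a set $N$ of $n$ *arcs*. Write $x(F)$ for $\sum_{j\in F}x_j$. The *fixed-charge* polytope is the convex hull of the pairs $(x,y)\in\mathbb R^n_+\times\{0,1\}^n$ with

$$x(N)\le d, \tag{1}$$
$$x_j\le u_jy_j\qquad(j\in N). \tag{2}$$

For the *single-node flow* polytope, $N$ is partitioned into $N^+$ and $N^-$, and the constraints become

$$x(N^+)-x(N^-)\le d, \tag{3}$$
$$\ell_jy_j\le x_j\le u_jy_j\qquad(j\in N). \tag{4}$$

Here $d$ and the $u_j$ are positive integers, and the $\ell_j$ are integers with $0\le\ell_j\le u_j$. Both polytopes have integral vertices. We set $U=\max\{2,d,u_1,\dots,u_n\}$.

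Far more is known about the knapsack polytope than about the other two. Letchford and Souli [15] proposed to transfer this knowledge by converting knapsack inequalities into flow inequalities, which they called *rotated knapsack inequalities* (RKIs). Their work raises a basic question: can any conversion of knapsack inequalities deliver the whole flow polytope?

To make this precise, let a *complete conversion* for a polytope $P$ be a knapsack polytope $K$ together with an affine map $z$ such that

$$P=\{(x,y): z(x,y)\in K\}.$$

Substituting $z(x,y)$ into any valid inequality for $K$ then gives a valid inequality for $P$. Moreover, every facet of $P$ arises in this way from a facet of $K$.

Our main result is that complete conversions of polynomial size exist. A single-node flow polytope has one with $O(n\log U)$ items (Theorem 4). One can also be computed in polynomial time for the hull of any bounded mixed 0-1 linear program (Theorem 5). The polytope $K$ is an auxiliary one, not one of those used in [15].

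We also show that the number of items cannot be bounded by a polynomial in $n$ alone. There are fixed-charge polytopes with $\log U=2^{\Theta(n)}$ that need $\Omega((\log U)^{1/5})$ items. A bound of the same type holds if a fixed number of rotations is allowed (Theorem 3). The reason is that the fixed-charge polytope is universal: its facets can reproduce the extreme rays of any rational cone in the non-negative orthant, using a number of arcs that is independent of the size of the coefficients (Theorem 2).

Section 2 covers earlier work. Section 3 treats the fixed-charge polytope, starting with the question of when the RKIs themselves suffice. Section 4 gives the conversion procedure, and Section 5 discusses limitations and open problems.

## 2 Literature Review

We take the knapsack polytope first, then the two flow polytopes, and then some relevant ideas from elsewhere.

### 2.1 Knapsack polytope

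Equations in bounded integer variables can be aggregated into a single equation [5]. As a result, many 0-1 polytopes are *projections of faces* of knapsack polytopes. This has been used to prove lower bounds on extended formulations [3, 20]. It does not give a conversion in our sense, since the additional variables must still be eliminated.

A knapsack polytope with $m$ items can always be defined with data of size $2^{O(m\log m)}$ [10, 18]. We will also use the fact that every 0-1 polytope in $\mathbb R^m$ has a linear description whose left-hand side coefficients are integers of absolute value at most $m^m$ (see [23]).

### 2.2 Fixed-charge and single-node flow polytopes

Padberg *et al.* [19] introduced flow cover inequalities, and showed that they yield the convex hull when all capacities are equal. Extensions include generalised flow covers [22], lifted flow covers [13] and flow packs [2]. Marchand and Wolsey [17] obtained flow inequalities from knapsack sets with one continuous variable. Dash *et al.* [7] studied the coefficients that continuous variables can have in facets of related sets. For pseudo-polynomial extended formulations, see [1].

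The RKIs of [15] build on a construction in [19]. For the fixed-charge polytope, choose $F\subseteq N$ with $u(F)>d$. Let $\alpha^Ty\ge\beta$, with $\alpha\ge0$ and $\beta>0$, be valid and supporting for

$$K_F=\operatorname{conv}\Big\{y\in\{0,1\}^F:\sum_{j\in F}u_jy_j\ge d\Big\}.$$

The RKI is

$$x(F)\le d+\delta(\alpha^Ty-\beta), \tag{5}$$

where $\delta$ is as large as validity permits. The case $\beta=\alpha(F)$ is excluded in [15]. We admit it, since it accounts for the basic flow cover inequalities.

### 2.3 Universality and masking

Several families of polytopes are known to contain all 0-1 polytopes, or all rational polytopes, in a suitable sense [4, 8, 9]. We need one consequence of Richter-Gebert's universality theorem for 4-polytopes [21], in the following weak form. There is a constant $c>0$ such that, for infinitely many $k$, some rational 4-polytope with $k$ vertices has no combinatorially equivalent integral realisation with all coordinates below $2^{2^{k^c}}$ in absolute value.

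In Section 4 we randomise a solution so that the averages of its auxiliary variables reveal nothing about it. This idea comes from the one-time pad and from zero-knowledge proofs [11]. Broadbent and Grilo [6] used masking in a similar way for a quantum marginal problem. We are not aware of an earlier use for converting valid inequalities.

## 3 Fixed-Charge Polytope

Throughout this section, $P$ is the fixed-charge polytope, which is full-dimensional. We call (1), (2), $x_j\ge0$ and $y_j\le1$ the *trivial* inequalities. A *root* of a valid inequality is an integral point of $P$ that satisfies it at equality.

### 3.1 When the RKIs suffice

The RKIs give a complete description for only slightly more than the case of equal capacities.

**Theorem 1** *The trivial inequalities and the RKIs (5) describe $P$ for every positive integer $d$ if and only if at most one arc $j$ has $1<u_j<\max_iu_i$.*

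**Proof.** Suppose first that $2\le u_1\le u_2<u_3$. Put $d=u_2+1$, so that $u_2<d<u_1+u_2$ and $d\le u_3$. Consider the point with

$$y^*_1=y^*_2=y^*_3=\tfrac12,\qquad (x^*_1,x^*_2,x^*_3)=\Big(\frac{u_1}2,\ \frac{u_2}2,\ d-\frac{u_1+u_2}2\Big),$$

and all other components zero.

Assume that this point is an average of feasible solutions. Each of them has total flow $d$, and saturates arcs 1 and 2 whenever they are open. These two arcs are therefore never open together, so exactly one of them is always open. Then arc 3 is always needed, contradicting $y_3^*=\frac12$. The point thus lies outside $P$.

On the other hand, for every $F$ there is a point $(x,y^*)\in P$ with $x(F)\ge x^*(F)$. If $F$ contains all three arcs, average a solution using arcs 1 and 2 with one using arc 3. Otherwise, open the at most two relevant arcs in different solutions, and note that $x_3^*\le d/2$. So $(x^*,y^*)$ satisfies all RKIs and all trivial inequalities.

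For the converse, let $p^Tx\le\gamma+f^Ty$ define a non-trivial facet. Then $p\ge0$ and $f\ge0$, since otherwise all roots would have $x_j=0$ or $y_j=1$ for some $j$. Also $f_j=0$ whenever $p_j=0$ or $u_j=1$, since otherwise all roots would have $x_j=u_jy_j$. In particular $p\ne0$. Write $p$ as a positive combination of the incidence vectors of non-empty sets $F_1\subset\dots\subset F_h$.

*Claim.* If $y\in[0,1]^n$ equals 1 on all arcs of unit capacity, then a single $x$ maximises all of $x(F_1),\dots,x(F_h)$ subject to $(x,y)\in P$.

Let $b=\max_iu_i$, and call an arc *large* if $u_j=b>1$. List the large arcs by non-increasing $p_j$, and let $s_j$ be the sum of the first $j$ of their $y$ values. Draw $\theta$ uniformly from $[0,1)$, and open arcs by systematic sampling [16]:

- open every unit arc;
- open the $j$th large arc if $\lfloor s_j+\theta\rfloor>\lfloor s_{j-1}+\theta\rfloor$;
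- open the remaining arc $e$, if it exists, when $\theta<y_e$.

Send flow greedily by non-increasing $p_j$, and let $x$ be the expected flow. Then $(x,y)\in P$.

Fix $i$. Let $\kappa$ be the number of open large arcs in $F_i$, and let $\zeta$ indicate that $e$ is open and in $F_i$. (If $e$ does not exist, put $\zeta=u_e=0$.) The greedy flow through $F_i$ is the largest possible for the open arcs, and is a concave function of $b\kappa+u_e\zeta$. It suffices to show that our distribution of $(\kappa,\zeta)$ maximises the expectation of this function, given the means of $\kappa$ and $\zeta$.

Among the maximising distributions, take one minimising $\mathbb E[\kappa^2+(\kappa+\zeta)^2]$. Consider the following exchanges of equal amounts of probability:

$$(k,\epsilon),(k',\epsilon')\ \to\ (k+1,\epsilon),(k'-1,\epsilon')\qquad (k'\ge k+2),$$
$$(k,0),(k+1,1)\ \to\ (k+1,0),(k,1).$$

They preserve the means. As $u_e\le b$, they replace two values of $b\kappa+u_e\zeta$ by two values between them, so the expectation does not decrease. They strictly decrease the secondary objective, so neither exchange is available. Only one distribution with the given means has this property. Ours has it, because $\kappa$ takes at most two consecutive values and is non-decreasing in $\theta$, while $\zeta$ is non-increasing. This proves the claim.

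Now let $(x^*,y^*)$ lie in the relative interior of the facet. For any $y$, let $y^+$ be obtained by raising the components of the unit arcs to 1. The point $(x^*,y^{*+})$ is still on the facet, so by the claim it maximises $x(F_1)$ for the given $y^{*+}$. The function

$$y\mapsto\max\{x(F_1):(x,y^+)\in P\}$$

is concave and piecewise linear. An affine majorant touching it at $y^*$ gives a valid inequality $x(F_1)\le\gamma'+f'^Ty$ that is tight at $(x^*,y^*)$. This inequality defines the same facet.

After scaling, the facet is therefore $x(F)\le\gamma+f^Ty$, with $f\ge0$ supported on $F$. We have $u(F)>d$, and some root has $x(F)=d$. Otherwise every root would satisfy $x_j=u_jy_j$ on $F$, since one could delete the flow outside $F$ and increase $x_j$. Hence $f^Ty\ge\beta:=d-\gamma$ is valid and supporting for $K_F$. Also $\beta>0$, as the facet is not implied by $x(F)\le d$ and $y\ge0$.

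The facet thus has the form (5) with $\delta=1$. If a larger $\delta$ were valid, the facet would be a proper convex combination of $x(F)\le d$ and another valid inequality, which is impossible. $\square$

**Example 1:** Let $u=(2,2,3)$ and $d=3$. The point $x=(1,1,1)$, $y=(\frac12,\frac12,\frac12)$ satisfies every RKI. It violates the valid inequality

$$2x_1+2x_2+x_3\le2+2y_1+2y_2+y_3. \qquad\square$$

### 3.2 Universality

We next show that the flow coefficients in facets can be prescribed almost at will. Suppose that $k+1$ *special* arcs are numbered $0,\dots,k$. For an affine function $\sigma(x,y)=\gamma+f^Ty-p^Tx$, put

$$\Delta(\sigma)=(p_0-p_1,\ \dots,\ p_{k-1}-p_k).$$

**Theorem 2** *Let $A$ be an integer $g\times k$ matrix with at most $s\ge1$ non-zero entries per row, all of absolute value at most an integer $H\ge1$. Let $C=\{\Delta\in\mathbb R^k_+:A\Delta\ge0\}$. There is a fixed-charge polytope $P$ with*

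$$n=4s^2(g+k)+k+1,\qquad \log U=O(n+\log H),\qquad U\ge H,$$

*and with faces $T\subseteq G$, such that:*

*(a) $\Delta(\cdot)$ maps the affine functions that are non-negative on $P$ and zero on $T$ onto $C$;*

*(b) each extreme ray of $C$ is spanned by $\Delta(\sigma)$ for some facet-defining inequality $\sigma\ge0$;*

*(c) the faces of $P$ between $T$ and $G$ form a lattice anti-isomorphic to the face lattice of $C$.*

**Proof.** Append the $k$ rows of the identity matrix to $A$, so that $C=\{\Delta:A\Delta\ge0\}$.

*The special arcs.* Give each special arc capacity $H$. For $0\le\rho\le(k+1)H$, let $\xi(\rho)\in\mathbb R^{k+1}$ be the flow of value $\rho$ that fills these arcs in the order $0,\dots,k$. Writing $e_l$ for unit vectors, we have

$$2\xi(lH)-\xi(lH-h)-\xi(lH+h)=h(e_{l-1}-e_l) \tag{6}$$

for $1\le l\le k$ and $0\le h\le H$.

*The grids.* For each row $i$ of $A$, create a $2s\times2s$ grid of arcs. The rows and columns of the grids will be called *lines*. We give each line $\lambda$ a label $\rho(\lambda)$.

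List the non-zero entries of row $i$ of $A$, and pad the list to length $s$ with zeros, regarded as lying in column 1. For each listed entry $A_{il}$, let $h=|A_{il}|$. If $A_{il}\ge0$, label two grid rows $lH,lH$ and two grid columns $lH-h,lH+h$. If $A_{il}<0$, interchange the roles of rows and columns.

In each grid, the row labels and the column labels have the same total. We can therefore give the grid arcs non-negative integers $c_j$ whose sum along each line is its label.

*Selecting one line.* Consider the following equations in the $y$ variables of the grid arcs. Within each grid, require

$$y_{ab}-y_{a1}-y_{1b}+y_{11}=0\qquad(2\le a,b\le2s). \tag{7}$$

Require also that exactly $2s$ grid arcs are open in total.

Under (7), the difference between two columns is constant. So if some row of a 0-1 solution is not constant, some column consists of ones, and then every column is constant. The open arcs in each grid thus form a union of rows or a union of columns. Hence the 0-1 solutions of the whole system are precisely the single lines.

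Number the equations (7) from $0$ to $\nu-1$, and multiply the $i$th by $5^i$. Multiply the cardinality equation by $5^\nu$, and add everything. The left-hand sides of (7) lie in $[-2,2]$, so the resulting equation $w^Ty=w_0$ has the same 0-1 solutions as the system. Its coefficients are positive integers of size $2^{O(n)}$.

Put $W=1+\sum_jc_j$. Give grid arc $j$ the capacity $u_j=Ww_j-c_j>0$, and let $d=Ww_0$. This defines $P$, and the bounds on $n$ and $U$ follow.

*The faces.* Let $G_1$ be the face on which (1) is tight, all special arcs are open, and (2) is tight for all grid arcs. At a vertex of $G_1$, the flow on the special arcs is

$$W(w_0-w^Ty)+c^Ty\ \ge\ 0.$$

Since $c^Ty<W$, the inequality $w^Ty\le w_0$ is valid for $G_1$. Let $G$ be the face that it defines. At each vertex of $G$, the open grid arcs form one line $\lambda$, and the special arcs carry $\rho(\lambda)$.

Let $v(\lambda)\in G$ be the point of this form whose special flow is $\xi(\rho(\lambda))$. The rows of grid $i$ partition it, and so do its columns. Hence (6) gives, for every affine $\sigma$,

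$$\sum_{\text{columns }\lambda}\sigma(v(\lambda))-\sum_{\text{rows }\lambda}\sigma(v(\lambda))=\big(A\Delta(\sigma)\big)_i. \tag{8}$$

Let $\lambda_i$ be the first column of grid $i$. Define $T$ as the smallest face containing $v(\lambda)$ for all lines other than the $\lambda_i$. If $\sigma$ is zero on $T$, then (8) reads

$$\sigma(v(\lambda_i))=\big(A\Delta(\sigma)\big)_i. \tag{9}$$

*Part (a).* If $\sigma$ is non-negative on $G$ and zero on $T$, then $\Delta(\sigma)\in C$ by (9).

Conversely, let $\Delta\in C$, and choose $p_0\ge\dots\ge p_k$ with these differences. Choose real numbers $f_j$ on the grid arcs whose sum along each line $\lambda$ is $p^T\xi(\rho(\lambda))$, increased by $(A\Delta)_i$ when $\lambda=\lambda_i$. This is possible because, by (6), the prescribed row and column sums of each grid have the same total.

Let $\sigma=f^Ty-\sum_{l=0}^kp_lx_l$. Since $p$ is non-increasing, $\xi(\rho)$ maximises $\sum_lp_lx_l$ among special flows of value $\rho$. So $\sigma$ is non-negative on $G$ and zero on $T$.

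Adding a large multiple of $w_0-w^Ty$ makes $\sigma$ non-negative on $G_1$. Then adding large multiples of the slacks of the constraints defining $G_1$ makes it non-negative on $P$. Neither step changes $\Delta(\sigma)$ or the values on $G$.

*Part (b).* Apply (a) to a generator of an extreme ray, and write the resulting $\sigma$ as a positive combination of slacks of facets. Each of these slacks is zero on $T$, so its image lies in $C$. By extremality all the images lie on the ray, and at least one is non-zero.

*Part (c).* The faces between $T$ and $G$ correspond, with inclusion reversed, to the faces of the cone of affine functions on $G$ that are non-negative on $G$ and zero on $T$. By (9) for the appended rows, $\Delta(\cdot)$ is well defined on this cone. We have seen that it maps the cone onto $C$.

It is also injective. If $\sigma$ is zero on $T$ and $\Delta(\sigma)=0$, then $\sigma$ vanishes at every $v(\lambda)$ and is unaffected by redistributing the special flow. Thus $\sigma$ vanishes on $G$. The two cones are therefore linearly isomorphic. $\square$

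**Example 2:** Take the constraint $2\Delta_1-\Delta_2\ge0$, with $H=2$. Its grid has row labels $2,2,3,5$ and column labels $0,4,4,4$. The special flows add up to $(8,3,1)$ over the rows and $(6,6,0)$ over the columns. Any valid inequality that is tight at the four row points must therefore have $2p_0-3p_1+p_2\ge0$. $\square$

A first consequence is that the coefficient reduction available for knapsack polytopes has no counterpart here.

**Corollary 1** *The face lattice of any rational polytope with $k$ vertices is an interval in the face lattice of a fixed-charge polytope with $O(k^3)$ arcs. Moreover, for some $c>0$ and infinitely many $n$, there is a fixed-charge polytope with $n$ arcs such that every combinatorially equivalent fixed-charge polytope has $U\ge2^{2^{n^c}}$.*

**Proof.** Let $R$ be the given polytope. Let $C$ consist of the vectors of values taken at its vertices by affine functions that are non-negative on $R$. This cone is the intersection of $\mathbb R^k_+$ with a rational subspace, and its face lattice is anti-isomorphic to that of $R$. Theorem 2(c), with $g\le2k$ and $s=k$, gives the first statement.

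Now take for $R$ one of the polytopes from Subsection 2.3. Suppose that $P'$, with data at most $U'$, is combinatorially equivalent to the resulting $P$. Let $T'\subseteq G'$ be the corresponding faces. Projecting along the affine hull of $T'$ turns the cone of $G'$ at $T'$ into a pointed cone with $k$ extreme rays. A cross-section of this cone is combinatorially equivalent to $R$.

The vertices of $P'$ are integral and bounded by $U'$. The projection and the cross-section can therefore be chosen with encoding length polynomial in $n$ and $\log U'$. Clearing denominators gives an integral realisation of $R$ with such an encoding length. The bound of [21] now yields the second statement. $\square$

### 3.3 A lower bound for conversions

Our lower bound applies to a wider class of procedures than complete conversions. Let $z_1,\dots,z_m$ be affine functions of $(x,y)$, with arbitrary real coefficients. Call $\sum_ia_iz_i$ a *converted form* if $a\in\mathbb Z^m$ and $\|a\|_\infty\le m^m$. We say that the list $z_1,\dots,z_m$ *generates an inequality with width $r$* if the slack of the inequality is, up to an additive constant, a real linear combination of at most $r$ converted forms.

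By Subsection 2.1, a complete conversion with $m$ items generates every facet with width 1. This remains so if $K$ is replaced by any 0-1 polytope, and several polytopes can be accommodated by concatenating their lists. Rotating about a converted form adds one to the width. For instance, the list of the $2n$ variables generates with width 2 all RKIs that come from a description of $K_F$ as in Subsection 2.1, for all $F$ at once.

**Lemma 1** *Let $b\in\mathbb R^D$, and let $M\ge2$ be an integer. As $a$ ranges over the integer vectors with $\|a\|_\infty\le M$ and $a^Tb\ne0$, the quantity $\lfloor\log_2|a^Tb|\rfloor$ takes $O(D\log(DM))$ values.*

**Proof.** At least half of the values have the same parity. Suppose there are $h$ of these, and choose one vector for each. When the numbers $|a^Tb|$ are sorted, each is more than twice the previous one. The $2^h$ subset sums of the chosen vectors are therefore distinct. Hence $2^h\le(2hM+1)^D$, which gives the bound. $\square$

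**Theorem 3** *Fix $r\ge1$. There are fixed-charge polytopes, with $n$ arbitrarily large and $\log U=2^{\Theta(n)}$, for which any list generating all facets with width $r$ has length*

$$m=\Omega\big((\log U)^{1/(2r+3)}\big).$$

*In particular, a complete conversion can require $2^{\Omega(n)}$ items.*

**Proof.** For a positive integer $q$, let $k=rq+1$. Define $C\subseteq\mathbb R^k_+$ by

$$\Delta_l\le\Delta_{l+1}\le\theta_l\Delta_l\quad(l=1,\dots,rq),\qquad\text{where }\theta_l=2^{2^{(l-1)\bmod q}}.$$

Theorem 2, with $s=2$, gives a polytope with $n=\Theta(q)$ and $\log U=\Theta(2^q)$.

Every choice of the ratios $\Delta_{l+1}/\Delta_l\in\{1,\theta_l\}$ gives an extreme ray of $C$. For $0\le i<2^q$, make the choices according to the binary digits of $i$, in each of the $r$ periods. By Theorem 2(b), some facet $\sigma_i\ge0$ satisfies, after scaling,

$$\Delta_{1+jq}(\sigma_i)=2^{ij}\qquad(j=0,\dots,r).$$

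Let $B$ be the $(r+1)\times m$ matrix with entries $B_{jh}=\Delta_{1+jq}(z_h)$. Since $\sigma_i$ is generated with width $r$, the vector

$$\tau_i=(1,2^i,\dots,2^{ir})^T$$

lies in the span of linearly independent vectors $Ba^1,\dots,Ba^t$. Here $1\le t\le r$, and the $a^l$ are integral with entries bounded by $m^m$.

In the matrix $(Ba^1,\dots,Ba^t)$, select $t$ rows with non-zero determinant, and one further row. On these rows, the determinant of $(Ba^1,\dots,Ba^t,\tau_i)$ vanishes. Expanding along the last column gives

$$\sum_j\mu_j2^{ij}=0,$$

where the $\mu_j$ are signed $t\times t$ minors, not all zero. There are at most $r+1$ terms, so the two largest in absolute value differ by a factor of at most $r$. Thus, for some $j\ne j'$ with $\mu_j,\mu_{j'}\neq 0$,

$$\big|\,i(j-j')+\log_2|\mu_j|-\log_2|\mu_{j'}|\,\big|\le\log_2r. \tag{10}$$

Let $b$ list all ordered products of at most $r$ entries of $B$. This vector has $O(m^r)$ components and does not depend on $i$. Each minor has the form $a^Tb$ with $a$ integral and $\|a\|_\infty\le m^{rm}$. By Lemma 1, $\lfloor\log_2|\mu_j|\rfloor$ takes only $O(m^{r+1}\log m)$ values over all $i$ and $j$.

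Once $j$, $j'$ and the two rounded logarithms are fixed, (10) leaves $O(1)$ possibilities for $i$. Therefore

$$2^q=O(m^{2r+2}\log^2m)=O(m^{2r+3}).\qquad\square$$

## 4 Single-Node Flow Polytope

Theorem 3 shows that a small complete conversion must make use of the encoding length of the data. We now construct one that does.

### 4.1 General procedure

The aim is to introduce auxiliary variables whose average values are known in advance. They can then be removed by substitution.

**Proposition 1** *Let $S$ be the set of solutions $(g,w)\in\mathbb Z^k\times\{0,1\}^h$ of a system $Ag+Bw=c$ with integer data. Suppose that $S\neq\emptyset$ and that $0\le g_j\le2^L$ throughout $S$. Then*

$$Q=\operatorname{conv}\{g:(g,w)\in S\}$$

*has a complete conversion with at most $3k(2L+1)+h+1$ items. It can be computed in time polynomial in $L$ and the encoding length of the system. The substitution replaces $2k$ items by affine functions of one variable each, and all other items by $\frac14$, $\frac12$ or $\frac34$.*

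**Proof.** We may delete any zero columns of $B$. There are three steps.

*Step 1: masking the integers.* Introduce a vector $v$ of $k(2L+1)$ binary variables $t_j$, $a_{ji}$ and $b_{ji}$. Replace $g_j$ by

$$\Gamma_j(v)=2^Lt_j+\sum_{i=0}^{L-1}2^i(a_{ji}-b_{ji}).$$

The system becomes

$$A'v+Bw=c. \tag{11}$$

Let $Q'$ be the convex hull of the vectors $v$ occurring in its 0-1 solutions. Let $v(g)$ be the point with $t_j=g_j/2^L$ and $a_{ji}=b_{ji}=\frac12$. We claim that

$$g\in Q\iff v(g)\in Q'. \tag{12}$$

The linear map $\Gamma$ sends $Q'$ into $Q$, and $\Gamma(v(g))=g$. This proves one direction.

For the other, it suffices by convexity to consider $(g,w)\in S$. Draw $\beta_j$ uniformly from $\{0,\dots,2^L-1\}$, and write

$$g_j+\beta_j=2^Lt_j+\alpha_j,\qquad t_j\in\{0,1\},\quad0\le\alpha_j<2^L.$$

Let the $a_{ji}$ and $b_{ji}$ be the binary digits of $\alpha_j$ and $\beta_j$. Every outcome satisfies (11). Since $\alpha_j$ is also uniform, all these digits have mean $\frac12$, and $t_j$ has mean $g_j/2^L$. Hence $v(g)\in Q'$.

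*Step 2: masking $w$.* Introduce binary vectors $v'$ and $q$ of the same length as $v$, a binary vector $w'$ of length $h$, and one binary variable $\epsilon$. With $\mathbf 1$ denoting all-ones vectors, consider the system

$$A'v'+Bw'=c+\epsilon\,(A'\mathbf 1+B\mathbf 1-2c), \tag{13}$$
$$v'+\epsilon\mathbf 1=v+2q. \tag{14}$$

If $\epsilon=0$, then (14) forces $v'=v$ and $q=0$, and (13) says that $(v,w')$ satisfies (11). If $\epsilon=1$, then (14) forces $v'=q=\mathbf 1-v$, and (13) says that $(v,\mathbf 1-w')$ satisfies (11).

The 0-1 solutions $(v,v',q,w',\epsilon)$ therefore come in pairs

$$(v,\ v,\ 0,\ w,\ 0)\quad\text{and}\quad(v,\ \mathbf 1-v,\ \mathbf 1-v,\ \mathbf 1-w,\ 1),$$

one pair for each solution $(v,w)$ of (11). The midpoint of a pair is

$$\pi(v)=\Big(v,\ \tfrac12\mathbf 1,\ \tfrac12(\mathbf 1-v),\ \tfrac12\mathbf 1,\ \tfrac12\Big).$$

It is affine in $v$ and independent of $w$. Let $Q''$ be the convex hull of the 0-1 solutions of (13) and (14). Taking midpoints in one direction, and the first block of coordinates in the other, we obtain

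$$v\in Q'\iff\pi(v)\in Q''. \tag{15}$$

Note also that $\pi(v)$ satisfies (13) and (14) for every real vector $v$.

*Step 3: aggregation.* Write (13) and (14) as $E_iz=e_i$ for $i=1,\dots,\nu$. Choose an integer $W$ larger than the absolute value of every coefficient, and of every residual $E_iz-e_i$ on the unit cube. Let $K$ be the convex hull of the 0-1 solutions of

$$\sum_{i=1}^{\nu}W^{\nu-i}(E_iz-e_i)\le0. \tag{16}$$

At a 0-1 point, the left-hand side has the sign of the first non-zero residual, and is zero only if all residuals are zero. So $Q''$ is the face of $K$ defined by (16). Since $\pi(v)$ always lies on the hyperplane of this face,

$$\pi(v)\in Q''\iff\pi(v)\in K. \tag{17}$$

By (12), (15) and (17), the map $z(g)=\pi(v(g))$ satisfies $Q=\{g:z(g)\in K\}$.

Every variable occurs in some equation, so the choice of $W$ makes its coefficient in (16) non-zero. Complementing the variables with negative coefficients makes all coefficients positive. The right-hand side is then positive too, because $K$ contains a point with $\epsilon=\frac12$. Only the $t_j$ and the corresponding components of $q$ receive non-constant values. $\square$

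### 4.2 Application to the flow polytope

For the single-node flow polytope, the number of items is $O(n\log U)$. In addition, the auxiliary polytope remains tractable in pseudo-polynomial time, despite its large weights.

**Theorem 4** *Every single-node flow polytope has a complete conversion $(K,z)$ with $O(n\log U)$ items, computable in time polynomial in $n$ and $\log U$. Linear optimisation and separation over $K$ take time polynomial in $n$, $U$ and the encoding length of the given objective or point.*

**Proof.** Let $L=\lfloor\log_2U\rfloor+1$, and take $g=(x,y)\in\mathbb Z^{2n}$. For each arc, impose the equation $y_j=w_j$, with $w_j$ binary. Turn the two inequalities (4) into equations, writing each slack with $L$ binary digits. Do the same for (3), using $L+\lceil\log_2(n+1)\rceil$ digits.

The vectors $g$ in the solutions are exactly the integral points of the flow polytope. Its vertices are integral, so Proposition 1 gives the conversion.

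For the second statement, order the equations in Step 3 arc by arc, and put the one derived from (3) last. A 0-1 point lies in $K$ exactly when all residuals vanish or the first non-zero one is negative.

Fix $\epsilon$. The equations of arc $j$ now involve only the $O(L)$ items belonging to that arc, which have $U^{O(1)}$ possible settings. The same bound, multiplied by a polynomial in $n$, holds for the slack digits of (3). The coefficients of the last equation are $O(nU)$.

We can therefore optimise by dynamic programming over the arcs, followed by those slack digits. A state records the partial sum in the last equation, and whether a negative residual has already occurred. The statement on separation follows from the equivalence of optimisation and separation [12]. $\square$

### 4.3 Other mixed 0-1 programs

In a general mixed 0-1 program, different vertices can have different denominators. Homogenising the constraints removes this obstacle.

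**Theorem 5** *Let*

$$P=\operatorname{conv}\{(x,y)\in[0,V]^p\times\{0,1\}^n:Ax+By\le b\},$$

*where all data are integers. A complete conversion for $P$ can be computed in polynomial time.*

**Proof.** By Cramer's rule, we can compute an integer $D$ of polynomial encoding length such that each vertex of $P$ becomes integral when multiplied by some integer $\eta\in[1,D]$. Consider the following system in integers $(\eta,\hat x,\hat y)$ and binary variables $y$:

$$0\le\eta\le D,\qquad0\le\hat x\le\eta V\mathbf 1,\qquad A\hat x+B\hat y\le\eta b,$$
$$0\le\hat y_j\le Dy_j,\qquad0\le\eta-\hat y_j\le D(1-y_j)\qquad(j=1,\dots,n).$$

The second line says that $\hat y=\eta y$. Each solution $(\eta,\hat x,\hat y)$ is thus either zero or of the form $\eta(1,x,y)$ with $(x,y)\in P$. The zero vector occurs, and so does a multiple with $\eta\ge1$ for each vertex of $P$.

Let $Q$ be the convex hull of these vectors. It follows that $(x,y)\in P$ if and only if $(1,x,y)\in Q$. Add slack variables in binary, and apply Proposition 1 with $g=(\eta,\hat x,\hat y)$. The required substitution is $z(1,x,y)$. $\square$

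In particular, the separation problem for any bounded mixed 0-1 linear program is solved by a single call to an exact separation routine for the knapsack polytope.

## 5 Concluding Remarks

Knapsack inequalities can be converted into all facets of the fixed-charge and single-node flow polytopes, by one substitution into one knapsack polytope. The number of items must depend on the number of bits in the data, because the fixed-charge polytope carries numerical structure that no 0-1 polytope of comparable dimension can reproduce.

These are structural results, and we make no computational claims. The weights in (16) have polynomial encoding length, but are too large for floating-point arithmetic. Moreover, by the argument of Karp and Papadimitriou [14], an easily recognised family such as the cover inequalities cannot supply all facets under our conversion unless NP = co-NP.

Three questions remain open. The first is the true exponent of $\log U$ in the size of a complete conversion, which Theorems 3 and 4 place between $1/5$ and $1$. The second is to extend Theorem 1 to a single given value of $d$. The third is whether compact extended formulations for the polytopes $K_F$ always imply one for the fixed-charge polytope.
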